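# Bounding the Structure of Noise by Dilation

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We give a short proof of the theorem of Puthawala, Hauck and Osher that the *structure*, a semi-norm built from the Earth Mover's Distance, is small on grid noise. Each grid cell is dilated until it fills the domain, and the variance of the resulting flux is computed. Apart from the dual formula for the Earth Mover's Distance, the proof uses only calculus and the Cauchy–Schwarz inequality. It gives smaller constants, and it applies to uncorrelated noise on any uniform grid. One further computation replaces the logarithm in two dimensions by its square root.

## 2 Introduction

### 2.1 Motivation

The residual of an inverse problem contains measurement noise and, when the forward operator is wrong, a coherent error as well. Puthawala, Hauck and Osher [12] proposed to tell these apart by the structure, which is the least cost of transporting a function to its mean.

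Their main theorem [12, Thm. 1] concerns i.i.d. noise of variance $\sigma^2$ on a grid of width $\epsilon=2^{-\ell}$ in the unit cube of $\mathbb R^d$. It bounds the expected structure by $-\sigma\epsilon\log\epsilon$ when $d=2$, and by $2\sqrt d\,\sigma\epsilon$ when $d>2$. The mean square of the noise does not decay with $\epsilon$, so this explains why the structure is a better diagnostic than the $L^2$ norm.

### 2.2 Prior Work

One approach to such bounds balances mass on a hierarchy of dyadic cubes. It is the approach of [12], and it is standard for empirical measures [7, 14]. Lager, Mordant and Moscovich [8] use it for Gaussian pixel noise in two dimensions, also with a full logarithm. A wavelet surrogate for the structure is analyzed in [11].

A second approach bounds the transport cost by a negative Sobolev norm, whose second moment can be computed. Ambrosio, Stra and Trevisan [2] carry this out with the Poisson and heat equations. Bobkov and Ledoux [4] give a short Fourier version; see also Divol [6]. These papers treat empirical measures, and in two dimensions they recover the square root of the logarithm found by Ajtai, Komlós and Tusnády [1]. The argument in [4] is the closest to the one here, and we take from it the sequence of duality, Cauchy–Schwarz and additivity of variance.

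The flux that we use is also of a classical kind. Dilating one cube onto another is an instance of McCann's displacement interpolation [10], and describing such a motion by its flux is the viewpoint of Benamou and Brenier [3]. Similar straight-line fields appear in Bogovskii's solution of the divergence equation [5], in the usual proof of the Poincaré inequality on convex sets, and in the random path proof of Pólya's theorem [9, Ch. 2].

### 2.3 Our contribution

We observe that dilating each cell separately makes both the dyadic hierarchy and the spectral analysis unnecessary. The dilated cells overlap heavily, but the overlaps never have to be examined, because the cross terms have mean zero. The theorem then reduces to the integral of $t^{-d/2}$. We have not seen this argument used for the present problem.

## 3 Background

### 3.1 Earth Mover's Distance

Throughout, $\Omega=[0,1)^d$ and $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, $\chi_A$ for the indicator of a set $A$, and $\bar f=\int_\Omega f\,dx$.

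**Definition 1 (Earth Mover's Distance).** For non-negative $\rho_1,\rho_2\in L^1(\Omega)$ of equal mass,
$$
\operatorname{EMD}(\rho_1,\rho_2)=\inf_\pi\int_{\Omega\times\Omega}|x-y|\,d\pi(x,y),
$$
where $\pi$ ranges over non-negative measures with marginals $\rho_1\,dx$ and $\rho_2\,dy$.

The only transport result that we use is the Kantorovich–Rubinstein theorem [13, Thm. 1.14]. It states that $\operatorname{EMD}(\rho_1,\rho_2)$ is the supremum of $\int_\Omega\varphi\,(\rho_1-\rho_2)\,dx$ over all 1-Lipschitz functions $\varphi\colon\mathbb R^d\to\mathbb R$. The mollifications of such a function are 1-Lipschitz and converge to it uniformly, so the supremum may be restricted to $\varphi\in C^1(\mathbb R^d)$.

### 3.2 The structure

**Definition 2 (Structure [12]).** For $f\in L^1(\Omega)$,
$$
\operatorname{struc}[f]=\operatorname{EMD}\big(\max(f-\bar f,0),\ \max(\bar f-f,0)\big).
$$

In dual form this reads
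$$
\operatorname{struc}[f]=\sup\Big\{\int_\Omega\varphi\,(f-\bar f)\,dx\ :\ \varphi\in C^1(\mathbb R^d),\ |\nabla\varphi|\le1\Big\}.\tag{1}
$$
Eq. 1 shows that the structure is a semi-norm and that adding a constant to $f$ does not change it.

## 4 Applying dilation to noise

### 4.1 The noise model

Let $n\ge1$ be an integer and let $\epsilon=1/n$. Partition $\Omega$ into the $\epsilon^{-d}$ cells $\omega_i=c_i+\epsilon\Omega$, with corners $c_i\in\{0,\epsilon,\dots,1-\epsilon\}^d$. The noise is
$$
h=\sum_i\eta_i\,\chi_{\omega_i},\tag{2}
$$
where the $\eta_i$ are pairwise uncorrelated random variables with mean $\mu$ and variance $\sigma^2$. The model of [12] is the case in which $n=2^\ell$ and the $\eta_i$ are i.i.d.

### 4.2 Theoretical Results

The proofs are in Appendix A. Theorem 1 is the main result, and its proof does not use the other two.

**Theorem 1 (Structure of noise).** *For $h$ as in Eq. 2,*
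$$
\mathbb E\big[\operatorname{struc}[h]\big]\le\sigma\sqrt{\frac d3}\int_\epsilon^1\Big(\frac\epsilon t\Big)^{d/2}dt.\tag{3}
$$
*In particular,*
$$
\mathbb E\big[\operatorname{struc}[h]\big]\le\sigma\begin{cases}-\epsilon\ln\epsilon,&d=2,\\ 2\sqrt d\,\epsilon,&d>2.\end{cases}\tag{4}
$$

Eq. 4 contains [12, Thm. 1] for every $\ell\ge0$. The proof in [12] produces the logarithm to base two. Eq. 4 has the natural logarithm, which is the stronger reading of that statement.

The same construction gives a sharper bound. The square root of the logarithm that it yields for $d=2$ is the order expected from [1, 4].

**Theorem 2 (Mean square structure of noise).** *For $h$ as in Eq. 2,*
$$
\mathbb E\big[\operatorname{struc}[h]^2\big]\le\frac23\,\sigma^2\epsilon^2\begin{cases}\ln(1/\epsilon),&d=2,\\ 1/(d-2),&d>2.\end{cases}
$$

For completeness, we also recover the companion result [12, Thm. 2]. It follows from Eq. 1 by a standard orthogonality argument.

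**Theorem 3 (Structure of a smooth function).** *Let $\psi\in C^1(\overline\Omega)$ and $K=\max|\nabla\psi|$. Let $R\psi$ be equal on each cell to the average of $\psi$ over that cell. Then*
$$
\big|\operatorname{struc}[R\psi]-\operatorname{struc}[\psi]\big|\le\frac{K}{12}\,d\,\epsilon^2 .
$$

### 4.3 Comparison with prior work

All of these proofs rest on the fact that averaging the noise at scale $t$ multiplies its standard deviation by about $(\epsilon/t)^{d/2}$. They differ in the work needed to turn this fact into a transport bound.

- The dyadic proof in [12] constructs a plan within one window and estimates its cost. It then introduces block averages at every level, splits their differences into windows, tracks their variances, and sums over windows and levels.
- The Fourier proof in [4] passes to the torus, applies Parseval's identity, smooths with the heat kernel, bounds the smoothing error, estimates a lattice sum, and chooses the smoothing time. For grid noise a frequency cutoff can replace the smoothing, but the expansion and the lattice sum remain.
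- The proof here writes down one vector field per cell and makes one substitution. There is no error term or parameter to choose. Each dilated cell stays inside $\Omega$, so the boundary needs no treatment. Theorem 2 follows by integrating the same field in $t$ before taking its norm.

## 5 Conclusion

The insensitivity of the structure to noise follows from a single motion, in which every cell spreads its own mass over the whole domain. The motion does not depend on the noise, so its flux is linear in the noise and the variances add. This proves the main theorem of [12] with weaker hypotheses and smaller constants.

## A Proofs

**Proof of Theorem 1.** Subtracting a constant from $h$, we may assume that $\mu=0$. We may also assume that $\epsilon<1$, since otherwise $h$ is constant and its structure is zero.

Let $a_i=c_i/(1-\epsilon)\in[0,1]^d$. For $0<t\le1$, define
$$
\omega_{i,t}=(1-t)a_i+t\,\Omega\subset\Omega,\qquad v_{i,t}(x)=t^{-d-1}(x-a_i)\,\chi_{\omega_{i,t}}(x).
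$$
The cube $\omega_{i,t}$ grows from $\omega_i$ at $t=\epsilon$ to $\Omega$ at $t=1$, and $v_{i,t}$ is the flux of a unit mass spread evenly over it.

Substitute $x=(1-t)a_i+ty$ with $y\in\Omega$, so that $dx=t^d\,dy$ and $v_{i,t}(x)=t^{-d}(y-a_i)$. For $\varphi\in C^1(\mathbb R^d)$ this gives
$$
\frac{d}{dt}\Big(t^{-d}\int_{\omega_{i,t}}\varphi\,dx\Big)=\frac d{dt}\int_\Omega\varphi\big((1-t)a_i+ty\big)\,dy=\int_\Omega\nabla\varphi\cdot v_{i,t}\,dx.\tag{5}
$$
It also gives
$$
\|v_{i,t}\|_2^2=t^{-d}\int_\Omega|y-a_i|^2\,dy\le\frac d3\,t^{-d},\tag{6}
$$
because $\int_0^1(u-a)^2\,du=\frac13-a(1-a)\le\frac13$ for $a\in[0,1]$.

Set $m_t=\epsilon^d\sum_i\eta_i\,v_{i,t}$. Multiply Eq. 5 by $\epsilon^d\eta_i$, sum over $i$, and integrate from $t=\epsilon$ to $t=1$. Since $\bar h=\epsilon^d\sum_i\eta_i$, we obtain
$$
\int_\Omega\varphi\,(h-\bar h)\,dx=-\int_\epsilon^1\!\int_\Omega\nabla\varphi\cdot m_t\,dx\,dt.\tag{7}
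$$
Every $\varphi$ in Eq. 1 has $\|\nabla\varphi\|_2\le1$, so Cauchy–Schwarz gives $\operatorname{struc}[h]\le\int_\epsilon^1\|m_t\|_2\,dt$.

The $\epsilon^{-d}$ weights $\eta_i$ are centered and uncorrelated. Hence, by Eq. 6,
$$
\big(\mathbb E\|m_t\|_2\big)^2\le\mathbb E\|m_t\|_2^2=\sigma^2\epsilon^{2d}\sum_i\|v_{i,t}\|_2^2\le\sigma^2\,\frac d3\Big(\frac\epsilon t\Big)^d .
$$
Taking square roots and integrating in $t$ proves Eq. 3. The integral in Eq. 3 equals $-\epsilon\ln\epsilon$ when $d=2$, and it is at most $2\epsilon/(d-2)$ when $d>2$. This proves Eq. 4. ∎

**Proof of Theorem 2.** Keep the reductions and notation above, and let $m=\int_\epsilon^1m_t\,dt$. Eqs. 1 and 7 give $\operatorname{struc}[h]\le\|m\|_2$.

For $s\le t$ we have $\omega_{i,s}=(1-t)a_i+t\,\omega_{i,s/t}\subset\omega_{i,t}$. The substitution $x=(1-s)a_i+sy$ therefore gives
$$
\int_\Omega v_{i,s}\cdot v_{i,t}\,dx=s\,t^{-d-1}\int_\Omega|y-a_i|^2\,dy\le\frac d3\,s\,t^{-d-1}.
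$$
The cross terms between distinct cells again have mean zero, so
$$
\mathbb E\|m\|_2^2
=\sigma^2\epsilon^{2d}\sum_i\Big\|\int_\epsilon^1v_{i,t}\,dt\Big\|_2^2
\le\frac{2d}3\,\sigma^2\epsilon^d\int_\epsilon^1\!\int_s^1 s\,t^{-d-1}\,dt\,ds
\le\frac23\,\sigma^2\epsilon^d\int_\epsilon^1s^{1-d}\,ds .
$$
The last integral equals $\ln(1/\epsilon)$ when $d=2$, and it is at most $\epsilon^{2-d}/(d-2)$ when $d>2$. ∎

**Proof of Theorem 3.** Since the structure is a semi-norm, it suffices to bound $\operatorname{struc}[\psi-R\psi]$. Let $z_i$ be the center of $\omega_i$. On $\omega_i$, the function $\psi-R\psi$ has mean zero, and its $L^2$ norm is at most that of $\psi-\psi(z_i)$. For $\varphi$ as in Eq. 1, Cauchy–Schwarz therefore gives
$$
\int_{\omega_i}\varphi\,(\psi-R\psi)\,dx
=\int_{\omega_i}\big(\varphi-\varphi(z_i)\big)(\psi-R\psi)\,dx
\le K\int_{\omega_i}|x-z_i|^2\,dx=\frac K{12}\,d\,\epsilon^{d+2}.
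$$
Sum over the $\epsilon^{-d}$ cells and apply Eq. 1. ∎
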